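# Blending Treatments Removes the Multiplicative Cost of Guardrail Criteria

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A company that generates hundreds of candidate experiences rarely judges them by one number. A launch must raise a primary metric and respect a list of guardrails, and the list grows quickly once it is checked separately by country, device and customer segment. Mason and McQueen [12] and Zhang et al. [18] model the resulting workflow. An adaptive experiment chooses among $K$ treatments using $M$ metrics, and an A/B test then validates the choice. The practical question is how much traffic the guardrails cost.

With one metric, finding a treatment within $\varepsilon$ of the best with probability $1-\delta$ takes order $K\log(1/\delta)/\varepsilon^2$ users [7, 11]. The guarantee in [12] has an extra factor $M$ in its error probability, which adds $K\log M/\varepsilon^2$ users. We show below that no method returning one treatment can avoid this term. Every candidate has to be inspected about as thoroughly as the final winner is validated.

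We prove that this cost disappears if the launch may split its traffic among a few treatments. Call such a split a *blend*. For a common, well-conditioned covariance, the minimax budget for finding a blend of at most $s$ treatments within $\varepsilon$ of the best treatment is

$$\Theta\left(\frac1{\varepsilon^2}\left[K\log\frac1\delta+\log M+\frac{K\log M}{s^2}\right]\right).$$

The inverse square law is exact to first order. With many treatments and many more metrics, launching two treatments needs one quarter of the traffic needed to launch one. At $s\approx\sqrt{\log M}$, the whole cost is that of a single-metric experiment plus one validation test.

For correlated metrics, our upper bound replaces $\log M$ by a squared Gaussian width. For criteria that pool the worst few metrics, the saving is polynomial in $M$. If treatments may have unrelated correlation structures, the optimal law changes from $1/s^2$ to $1/s$. Adaptivity is essential, since no static allocation, including the G-optimal one of [12], escapes the $K\log M$ term for any $s$.

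Mixtures have been studied as a way to satisfy conflicting constraints [2, 15, 16]. With unrestricted support and bounded rewards, rates additive in $K$ and $\log M$ follow from no-regret dynamics, as in multi-distribution learning [8, 14]. Those arguments give no useful control of the number of treatments launched. To our knowledge, the trade-off between that number and the budget is new. Its closest conceptual precedent is in model aggregation, where mixing two predictors beats selecting one [4]. Our construction uses greedy potential arguments [17] and Gaussian smoothing [1]. The main observation is that sampling noise can itself serve as the smoothing, so the resulting bias is paid once for the whole blend.

### 1.1 Problem Setting

There are treatments $1,\dots,K$, with $K\ge2$, and a control $0$. Showing $a$ to a user produces an independent observation $\mathbf x_a\sim\mathcal N(\mu_a,\Sigma_a)$ in $\mathbb R^M$. The means are unknown and the covariances are known. Units are chosen so that every diagonal entry of every $\Sigma_a+\Sigma_0$ is at most $1$. For a known offset $\xi$ encoding the launch thresholds, put

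$$\theta_a=\mu_a-\mu_0+\xi,\qquad f(\theta)=\min_m\theta_m,\qquad f^*=\max_{a\ge1}f(\theta_a)=f(\theta_{a^*}).$$

This is the max-min criterion of [12, 18], in units shared by all treatments.

A blend is a vector $w$ in the simplex $\triangle_K$, and its effect is $\theta(w)=\sum_aw_a\theta_a$. Guardrails are thus imposed on the launched experience as a whole, which is what the validation test measures. An individual constituent need not satisfy them.

Throughout, $1\le s\le K$, $\varepsilon\le1/4$ and $\delta\le1/8$. Consider adaptive algorithms that always use at most $N$ users and always return a blend $\widehat w$ with at most $s$ nonzero weights. Let $N_s$ be the least $N$ for which such an algorithm satisfies

$$\mathbb P\big(f(\theta(\widehat w))\ge f^*-\varepsilon\big)\ge1-\delta\qquad\text{whenever }|f^*|\le1 .$$

The means are otherwise unrestricted.

We call $\Sigma$ an *envelope* if its diagonal entries are at most $1$ and $\Sigma\succeq\Sigma_a+\Sigma_0$ for all $a\ge1$. One exists when the treatments share a covariance. After a constant change of units, one also exists when their covariances agree up to constant factors in the semidefinite order. For $G\sim\mathcal N(0,\Sigma)$ define

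$$W=\big(\mathbb E\max_mG_m\big)^2\le2\log M .$$

We also consider the *pooled score* $f_k(\theta)=k^{-1/2}\min_{|I|=k}\sum_{m\in I}\theta_m$, which aggregates the $k$ worst metrics. Note that $f_1=f$.

The letters $c,C$ denote positive universal constants. We use Gaussian concentration in the following form [6]. If $Z$ is Gaussian with coordinate variances at most $v$ and $F$ is $1$-Lipschitz for $\|\cdot\|_\infty$, then

$$\mathbb E\,e^{\lambda(F(Z)-\mathbb EF(Z))}\le e^{\lambda^2v/2}\quad\text{for all }\lambda\in\mathbb R. \tag{1}$$

## 2 The Budget Required by Any Experimental Design

We first establish what no design can avoid. The hard instances hide a defect of each bad treatment in a random metric, using the standard prior of sparse detection [9].

**Proposition 2.1.** *Suppose $\Sigma_a\succeq\rho I$ for all $a\ge1$, and let $k\le M^{1/3}$. For the score $f_k$,*

$$N_s\ge\frac{c\rho}{\varepsilon^2}\left[K\log\frac1\delta+\Big(1+\frac K{s^2}\Big)k\log(2M)\right].$$

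*An algorithm whose allocation is fixed in advance needs at least $c\rho Kk\log(2M)/\varepsilon^2$ users, whatever the value of $s$.*

*Proof.* We may reveal $\mu_0$. Since a learner can add its own noise, we may also assume that treatment $a$ yields $\mathcal N(\theta_a,\rho I)$.

Take $k$ disjoint blocks of $L=\lfloor M/k\rfloor$ metrics. Let $\pi_g$ be the law of a vector that equals $-g$ at one uniformly chosen metric in each block, independently across blocks, and is zero elsewhere. Compare $n$ observations with mean drawn from $\pi_g$ to $n$ observations with mean zero. The second moment of the likelihood ratio is

$$1+\chi^2=\mathbb E_{\theta,\theta'\sim\pi_g}e^{n\langle\theta,\theta'\rangle/\rho}=\Big(1+\frac{e^{ng^2/\rho}-1}{L}\Big)^k .$$

Their total variation distance $\mathrm{TV}_n\le\frac12\sqrt{\chi^2}$ is therefore at most $1/4$ whenever

$$n\le n_g:=\frac{\rho}{g^2}\log\Big(1+\frac L{5k}\Big).$$

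Since $k\le M^{1/3}$, we have $n_g\ge c\rho\log(2M)/g^2$.

*The term with $K/s^2$.* Suppose $s\le K/2$ and take $g=2s\varepsilon/\sqrt k$. Under $\mathbb P_0$, draw every $\theta_b$ independently from $\pi_g$. Under $\mathbb P_a$, do the same but set $\theta_a=0$, so that $f^*=0$. Any admissible blend has a weight of at least $1/s$, and all means are nonpositive. A blend that omits $a$ therefore has score at most $-2\varepsilon$ under $\mathbb P_a$.

Let $E_a$ be the event that $a$ is in the returned blend or is sampled more than $n$ times. This event depends on the data of $a$ only through its first $n$ observations. Hence $1-\delta\le\mathbb P_a(E_a)\le\mathbb P_0(E_a)+\mathrm{TV}_n$. At most $s+N/(n+1)$ of these events occur together, so averaging over $a$ gives

$$1-\delta\le\frac sK+\frac{N}{(n+1)K}+\mathrm{TV}_n . \tag{2}$$

Taking $n=\lfloor n_g\rfloor$ yields $N\ge Kn_g/8$.

*The term without $K$.* Now let $s$ be arbitrary and $g=4\varepsilon/\sqrt k$. Choose two treatments. Give one of them mean zero and draw the mean of the other from $\pi_g$. Give all remaining treatments the value $-g$ on every metric. Success requires weight at least $3/4$ on the treatment with mean zero.

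Suppose neither chosen treatment can be sampled more than $n_g$ times. Then both assignments of the two roles are within total variation $1/4$ of the instance where both means are zero. The two weight requirements are incompatible, so one assignment has success probability at most $3/4$. Thus $N>n_g$. This also covers the term with $K/s^2$ when $s>K/2$.

For a fixed allocation, choose the two least sampled treatments. Each has at most $N/(K-1)$ observations, so $N>(K-1)n_g$.

*The confidence term.* We follow [11]. Let $\theta_a$ equal $u_a/\sqrt k$ on the first $k$ metrics and $3\varepsilon/\sqrt k$ on the others. In the base instance, $u_1=0$ and $u_a=-3\varepsilon$ for $a>1$. The $a$-th alternative changes $u_a$ to $3\varepsilon$. In each instance, success requires weight at least $2/3$ on the best treatment.

Let $T_a$ be the expected number of observations of $a$ in the base instance. The divergence to the $a$-th alternative is $18\varepsilon^2T_a/\rho$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [10] gives $18\varepsilon^2T_a/\rho\ge\log(1/(4\delta))$. Summing over $a>1$ completes the proof. □

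Above, blending dilutes each defect by a factor $s$. If every treatment has its own correlation structure, the defects can be made to coincide.

**Proposition 2.2.** *If $M\ge(\log K)^2$, there are positive definite covariances for which, with the score $f$,*

$$N_s\ge\frac{cK}{\varepsilon^2}\left[\log\frac1\delta+\frac{\log M}s\right].$$

*Proof.* Put $L=\lfloor M^{1/(8s)}\rfloor$. If $L<2$ or $s>K/2$, the claim follows from Proposition 2.1 with $\Sigma_a=I/2$.

Otherwise, we need maps $\varphi_a:[M]\to[L]$ such that, for any $s$ treatments and any prescribed labels for them, some metric receives all those labels. Uniformly random maps fail with probability at most $(KL)^se^{-M/L^s}$. This is below $1$, because $s\le L^s\le M^{1/8}$, $\log(KL)\le2\sqrt M$ and $M\ge256$.

Set $\Sigma_0=I/2$ and
$$\Sigma_a^{m,m'}=\tfrac14\mathbf 1\{m=m'\}+\tfrac14\mathbf 1\{\varphi_a(m)=\varphi_a(m')\}.$$
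Consider means $\theta_{a,m}=\vartheta_{a,\varphi_a(m)}$ with $\vartheta_a\in\mathbb R^L$. An observation of $a$ can be simulated from $\mathcal N(\vartheta_a,I/4)$.

Let one $\vartheta_a$ be zero, and give each other one a single uniformly placed entry $-2\varepsilon$, with zeros elsewhere. Any $s$ bad treatments share a metric on which all equal $-2\varepsilon$, so a successful blend must contain the good treatment. Inequality (2) applies with $k=1$, $\rho=1/4$ and $g=2\varepsilon$. It gives $N\ge K\log(1+L/5)/(128\varepsilon^2)\ge cK\log M/(s\varepsilon^2)$. The confidence term follows from Proposition 2.1. □

Averaging $s$ noisy estimates divides their variance by $s$, which might suggest that $1/s$ is always the right law. The following procedure shows why a shared covariance does better.

Sample the control $n'$ times and every treatment $n$ times. Form $\widehat\theta_a=\bar{\mathbf x}_a-\bar{\mathbf x}_0+\xi$ and set $z_0=0$. For $j=1,\dots,s$, choose

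$$a_j\in\arg\max_af(z_{j-1}+\widehat\theta_a).$$

Then draw $n'$ fresh observations of $a_j$, with mean $\bar{\mathbf x}'$, and put $z_j=z_{j-1}+\bar{\mathbf x}'-\bar{\mathbf x}_0+\xi$. Return the equally weighted blend of $a_1,\dots,a_s$, with repetitions allowed.

**Proposition 2.3.** *Suppose $\Sigma_1=\dots=\Sigma_K$, and let $\omega=\mathbb E\max_mZ_m$ for $Z\sim\mathcal N(0,\Sigma_1)$. With probability at least $1-\delta$, this procedure satisfies*

$$f^*-f(\theta(\widehat w))\le\frac{\omega}{s\sqrt n}+2\zeta+4s\zeta',$$

*where $\zeta=\sqrt{2\log(8K^s/\delta)/n}$ and $\zeta'=\sqrt{2\log(4(s+1)M/\delta)/n'}$.*

*Proof.* Let $F(z)=\mathbb Ef(z+Z/\sqrt n)$. Then $F\le f$, $F(0)=-\omega/\sqrt n$, and $F(z+\theta)\ge F(z)+f(\theta)$.

There are at most $2K^s$ sequences $(b_1,\dots,b_j)$ of treatments with $1\le j\le s$. By (1), with probability at least $1-\delta/2$ all of them satisfy

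$$\Big|f\Big(\sum_{i\le j}\theta_{b_i}+\bar{\mathbf x}_{b_j}-\mu_{b_j}\Big)-F\Big(\sum_{i\le j}\theta_{b_i}\Big)\Big|\le\zeta .$$

With probability at least $1-\delta/2$, all $s+1$ averages of size $n'$ are accurate to $\zeta'$ in every coordinate.

Write $\Theta_j=\sum_{i\le j}\theta_{a_i}$. On both events, the quantity maximized at step $j$ is within $\zeta+2s\zeta'$ of $F(\Theta_{j-1}+\theta_a)$ for every $a$. Comparing $a_j$ with $a^*$ gives

$$F(\Theta_j)\ge F(\Theta_{j-1})+f^*-2\zeta-4s\zeta'.$$

Sum over $j$, use $f(\Theta_s)\ge F(\Theta_s)$, and divide by $s$. □

The bias $\omega/\sqrt n$ enters only through $F(0)$, so it is divided by $s$. This is optimal, including the constant.

**Corollary 2.4.** *Fix $s$, $\varepsilon$ and $\sigma^2\in(0,1/2]$, and let $\Sigma_a=\sigma^2I$ for all $a$. If $K\to\infty$, $\delta\to0$ and $\log(K/\delta)=o(\log M)$, then*

$$N_s=(2+o(1))\,\frac{\sigma^2K\log M}{s^2\varepsilon^2}.$$

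*Proof.* Fix $\kappa\in(0,1)$. For the upper bound, use Proposition 2.3 with $n=\lceil2(1+\kappa)\sigma^2\log M/(s\varepsilon)^2\rceil$ and $n'=\lceil\sqrt K\rceil n$. We have $\omega\le\sigma\sqrt{2\log M}$ and $\zeta,\zeta'\to0$, so the shortfall is eventually below $\varepsilon$. The budget is $Kn+(s+1)n'=(1+o(1))Kn$.

For the lower bound, note that (2) also holds with $k=1$ and $g=(1+\kappa)s\varepsilon$. Take $n=\lfloor2(1-\kappa)\sigma^2\log M/g^2\rfloor$. The likelihood ratio is an average $\bar Y$ of $M$ independent lognormal variables with mean $1$ and $\mathbb EY_m^{1+\kappa}\le M^{\kappa(1-\kappa^2)}$.

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum X_m|^r\le2\sum\mathbb E|X_m|^r$ for independent centered variables and $1\le r\le2$. It gives $\mathbb E|\bar Y-1|^{1+\kappa}\le8M^{-\kappa^3}$. Hence $\mathrm{TV}_n\to0$, and (2) yields $N\ge(1-o(1))Kn$. Let $\kappa\to0$. □

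## 3 Sequential Screening for Blends

We now match the lower bounds for all parameter values. The union bound over $K^s$ sequences is too wasteful for this. Instead, Algorithm 1 visits the treatments one at a time and tests whether each raises a potential by roughly a target amount $\tau$. A treatment whose score is at least $\tau$ does so in every state. A treatment that fails can therefore be dropped for good, even though the state later changes.

A *pair* consists of one fresh user on $a$ and one on the control, and yields $y=\mathbf x_a-\mathbf x_0+\xi$. Fix a tolerance $h\le1$ and a confidence parameter $\beta\le1/4$, and let $\ell=\log(1/\beta)$. We treat two cases together.

* **Case A (envelope $\Sigma$).** Add independent noise to each pair so that $y\sim\mathcal N(\theta_a,\Sigma)$. Put $\Lambda=W+1$, $d=2$ and $F_v(z)=\mathbb Ef(z+\sqrt v\,G)$.
* **Case B (arbitrary covariances).** Put $\Lambda=\log(2M)$, $d=1$, $\lambda=\Lambda/(sh)$ and $F_v(z)=-\lambda^{-1}\log\sum_me^{-\lambda z_m}$ for every $v$.

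Evaluating $F_v$ uses no traffic, and we treat it as exact. In both cases set

$$v_0=\frac{s^2h^2}{\Lambda},\qquad n_0=\Big\lceil\frac{2\Lambda/s^d+8\ell}{h^2}\Big\rceil,\qquad n'=\Big\lceil\frac{2\Lambda/s+2\ell}{h^2}\Big\rceil .$$

The potentials have three properties.

**(P1)** $F_v$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $F_v(z+\theta)\ge F_v(z)+f(\theta)$.

**(P2)** $F_v\le f$ and $F_{v_0}(0)\ge-sh$.

**(P3)** Let $\bar y$ average $n\ge1/v$ fresh pairs for $a$. Then $\mathbb EF_{v-1/n}(z+\bar y)$ equals $F_v(z+\theta_a)$ in Case A, and is within $\lambda/(2n)$ of it in Case B.

Property (P1) holds because $F_v$ is monotone and commutes with adding a constant to all coordinates. Property (P2) follows from the definitions. In Case A, (P3) is the addition rule for Gaussian covariances. In Case B, concavity bounds the expectation above by $F_v(z+\theta_a)$. Moving the expectation inside the logarithm bounds it below by $F_v(z+\theta_a)-\lambda/(2n)$.

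---

**Algorithm 1:** Screening toward a target $\tau$

**Input:** $\tau,h,\beta,s$. Let $R$ be the least positive integer with $8^R\ge K/s$. Put $n_r=8^rn_0$ and $t_r=4h-6h\,2^{-r}$. Initialize $j\leftarrow0$, $z\leftarrow0$, $v\leftarrow v_0$.

**For** $a=1,\dots,K$, repeat the following until $a$ has failed more tests than it has passed:

1. *Test.* For $r=1,\dots,R$, average $n_r$ fresh pairs for $a$ into $\bar y$ and compute $\widehat\gamma_r=F_{v-1/n_r}(z+\bar y)-F_v(z)-\tau$. The test stops and fails as soon as $\widehat\gamma_r<-t_r$. If this never happens, it passes.
2. *Commit.* If the test passed, average $n'$ fresh pairs for $a$ into $\bar y$. Set $j\leftarrow j+1$, $a_j\leftarrow a$, $z\leftarrow z+\bar y$ and $v\leftarrow v-1/n'$.
3. If $j=s$, **return** the equally weighted blend of $a_1,\dots,a_s$.

**Return** "none" if the treatments run out, or if the tests are about to use more than $60Kn_0$ pairs in total.

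---

Since $s/n'\le v_0/2$ and $1/n_0\le v_0/2$, all variance parameters remain nonnegative. Tests with growing stages also appear in streaming best-arm identification [3]. Here the thresholds loosen from stage to stage, which makes an expensive late failure unlikely even for a borderline treatment.

**Lemma 3.1.** *Condition on the history before a test of $a$, and let $\gamma=F_v(z+\theta_a)-F_v(z)-\tau$.*

1. *If $\gamma\ge0$, the test fails with probability at most $\beta/15$.*
2. *Let $X$ be the number of pairs used if the test fails at a stage $r\ge2$, and zero otherwise. Then $\mathbb EX\le10\beta n_0$.*
3. *Let $H=(-\gamma-6h)_+\mathbf 1\{\text{the test passes}\}$. Then $\mathbb EH\le\beta hs/K$.*

*Proof.* By (P3), the bias of $\widehat\gamma_r$ is at most $2^{-r}h$. Put $e_r=2^{1-r}h$. By (1) and $n_0h^2\ge8\ell$,

$$\mathbb P(|\widehat\gamma_r-\gamma|>e_r)\le2\exp(-2^{r-1}n_0h^2)\le2\beta^{8r}\le\beta\,16^{-r}.$$

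The first claim follows by summing over $r$, since $t_r\ge e_r$.

Failure at a stage $r\ge2$ implies $\widehat\gamma_{r-1}-\widehat\gamma_r>t_r-t_{r-1}=e_{r-1}+e_r$. This has probability at most $17\beta\,16^{-r}$, and the test then costs at most $\frac87 8^rn_0$ pairs. Summing proves the second claim.

For the third, suppose $x=-\gamma-6h>0$. Passing requires $\widehat\gamma_R\ge-4h$, whereas $\mathbb E\widehat\gamma_R\le\gamma+h$. Therefore

$$\mathbb EH\le xe^{-n_R(x+h)^2/2}\le xe^{-n_Rhx}\,e^{-n_Rh^2/2}\le h\,\beta^{4K/s}\le\beta hs/K .$$

The third inequality uses $xe^{-n_Rhx}\le1/(n_Rh)\le h$ and $n_Rh^2\ge8\ell K/s$. □

**Lemma 3.2.** *Algorithm 1 uses at most $C[K\ell+\Lambda+K\Lambda/s^d]/h^2$ users. With probability at least $1-5\beta$, both of the following hold: a blend is returned if $f^*\ge\tau$, and any returned blend has score at least $\tau-14h$.*

*Proof.* The algorithm uses at most $60Kn_0+sn'$ pairs, which gives the budget. We analyze it without the cap and show that the cap is not reached on the good event.

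There are at most $s$ passes and $K+s$ failures, hence at most $3K$ tests. Lemma 3.1 and Markov's inequality show that, except with probability $2\beta$,

$$\sum X\le30Kn_0\qquad\text{and}\qquad\sum H\le3sh, \tag{3}$$

where the sums run over all tests. First-stage failures cost at most $16Kn_0$ pairs. Passed tests cost at most $\frac87s\,8^Rn_0\le10Kn_0$. So the cap is not reached under (3).

Suppose $f^*\ge\tau$. By (P1), every test of $a^*$ has $\gamma\ge0$. Let $D$ be its number of passes minus its number of failures. Then $\beta^D$ is a nonnegative supermartingale, because one test multiplies it by at most $1/15+\beta\le1$ in conditional expectation. It starts at $1$, so $D$ reaches $-1$ with probability at most $\beta$. Outside this event $a^*$ is never dropped, and a blend is returned.

It remains to bound the score. Let $z_j,v_j$ be the state after the $j$-th commit, with $z_0=0$. Let $\gamma_j$ be the value of $\gamma$ in the test preceding that commit. Then

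$$F_{v_s}(z_s)=F_{v_0}(0)+\sum_{j=1}^s(\tau+\gamma_j)+\sum_{j=1}^s\Big[F_{v_j}(z_j)-F_{v_{j-1}}(z_{j-1}+\theta_{a_j})\Big].$$

By (3), $\sum_j\gamma_j\ge-9sh$. By (P3), each bracket has conditional mean at least $-h/4$. By (1), the centered brackets are sub-Gaussian martingale differences with variance proxy $1/n'$. We set them to zero for commits that never occur. Except with probability $\beta$, their sum is at least $-\sqrt{2s\ell/n'}\ge-sh$. With (P2), this gives $f(z_s)\ge s(\tau-12h)$.

Finally, let $E=z_s-\sum_j\theta_{a_j}$ be the total noise in the commits. In Case A, the $s$ noise vectors can be drawn in advance, and their sum is $\mathcal N(0,s\Sigma/n')$. Except with probability $\beta$,

$$\max_mE_m\le\sqrt{s/n'}\,(\sqrt W+\sqrt{2\ell})\le2sh .$$

In Case B, each $E_m$ is a sub-Gaussian martingale sum with proxy $s/n'$. A union bound gives $\max_mE_m\le\sqrt{2s(\log M+\ell)/n'}\le2sh$, except with probability $\beta$. In both cases $f(\frac1s\sum_j\theta_{a_j})\ge\tau-14h$. □

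A search over $\tau$ now gives the main result.

**Theorem 3.3.** *In the setting of Section 1.1, the following hold.*

*(a) If the covariances have an envelope with squared width $W$, then*

$$N_s\le\frac C{\varepsilon^2}\left[K\log\frac1\delta+W+\frac{KW}{s^2}\right].$$

*If also $\Sigma_a\succeq\rho I$ for all treatments, this is optimal up to a factor $C/\rho$.*

*(b) For arbitrary covariances,*

$$N_s\le\frac{CK}{\varepsilon^2}\left[\log\frac1\delta+\frac{\log M}s\right].$$

*If $M\ge(\log K)^2$, this is optimal up to a constant in the worst case over covariances.*

*(c) If $\Sigma_a=I/2$ for all $a$ and $k\le M^{1/3}$, then for the pooled score $f_k$,*

$$N_s=\Theta\left(\frac1{\varepsilon^2}\left[K\log\frac1\delta+\Big(1+\frac K{s^2}\Big)k\log M\right]\right).$$

*Proof.* Start from the interval $[-3,1]$. Let $D_i=4(3/4)^i$, and let $J$ be the first index with $D_J\le\varepsilon$. At step $i=0,\dots,J-1$ the interval has length $D_i$. Run Algorithm 1 with $\tau$ equal to its midpoint, $h=D_i/56$ and $\beta=\delta\,2^{i-J}/5$. If a blend is returned, store it and raise the lower endpoint by $D_i/4$. Otherwise, lower the upper endpoint by $D_i/4$.

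With probability at least $1-\delta$, the conclusion of Lemma 3.2 holds at every step. The upper endpoint then always stays at least $f^*$. The most recently stored blend has score at least the lower endpoint. The final lower endpoint is at least $f^*-\varepsilon>-3$, so a blend has been stored, and we return the last one. If none was stored, we return an arbitrary treatment.

Since $D_i>\varepsilon(4/3)^{J-1-i}$ and $\ell\le C(\log(1/\delta)+J-i)$, the budgets of the calls sum to

$$C\big[K\log(1/\delta)+\Lambda+K\Lambda/s^d\big]/\varepsilon^2 .$$

This proves the upper bounds in (a) and (b).

For (c), regard each normalized sum of $k$ coordinates as a metric. These $\binom Mk$ derived metrics have a common covariance with unit diagonal and $W\le2k\log M$. The argument for (a) does not require that covariance to be invertible, so it applies.

The lower bounds are Propositions 2.1 and 2.2. □

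In (a), a blend of $s=\lceil\sqrt{\min(K,W+1)}\,\rceil$ treatments already achieves the additive budget $C(K\log(1/\delta)+W)/\varepsilon^2$. For well-conditioned covariances, the term $W/\varepsilon^2$ is also the order of a validation test powered for margin $\varepsilon$ on all metrics. In (c), take $k=\lfloor M^{1/3}\rfloor$, $K\ge M$ and $\delta$ fixed. Blending then saves a factor of order $M^{1/3}\log M$ over every algorithm that returns one treatment, and over every static design.

We do not claim that (a) is tight for each nearly singular covariance. The exact dependence on $s$ in that regime remains open.

## 4 Extension to Launch Probabilities and Conflicting Criteria

The objective posed in [12] is the joint probability of passing validation. This probability is not a function of the worst margin alone, but Algorithm 1 can target it directly.

Suppose the treatments share a covariance, and let $\Sigma=\Sigma_1+\Sigma_0$. Validate with $n_V$ pairs, divided equally among the $s$ slots of the blend. Absorb the critical values of the per-metric tests into $\xi$. An effect $\theta$ then passes with probability

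$$Q(\theta)=\mathbb P\big(\theta+G/\sqrt{n_V}\ge0\text{ in every coordinate}\big).$$

**Corollary 4.1.** *Fix $P\in(0,1)$, and suppose $Q(\theta_a-\varepsilon\mathbf 1)\ge P$ for some treatment. Within the budget of Theorem 3.3(a), one can find with probability at least $1-\delta$ a blend of at most $s$ treatments with $Q(\theta(\widehat w))\ge P$.*

*Proof.* Convolutions of log-concave functions are log-concave [13], so the closed set $\{Q\ge P\}$ is convex. It is also nonempty and closed under increasing any coordinate. It is therefore a countable intersection of half-spaces $\langle p_i,\theta\rangle+b_i\ge0$ with $p_i\in\triangle_M$.

Regard these affine functions as the metrics. Their infimum is finite at every $\theta$, their noise variances are at most $1$, and $\sup_i\langle p_i,G\rangle\le\max_mG_m$. In Case A, Lemmas 3.1 and 3.2 use only these facts and never the number of metrics. By assumption, some treatment has derived score at least $\varepsilon$. Apply Lemma 3.2 with $\tau=\varepsilon$, $h=\varepsilon/14$ and $\beta=\delta/5$. The returned blend has nonnegative derived score, so it lies in $\{Q\ge P\}$. □

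A second concern in [12] is that the criteria may conflict, so that no treatment is fit to launch. A blend may still qualify: the effects $(2\Delta,-\Delta)$ and $(-\Delta,2\Delta)$ each violate a criterion, while their average satisfies both. If the support is unrestricted and the effects are at most of the size of one user's noise, the additive rate also holds against the best blend. The proof follows the no-regret scheme of [8, 14]. Our potential replaces their dependence on $\log M$ by $W$.

**Theorem 4.2.** *Suppose $\Sigma\succ0$ is an envelope and $\theta_a^\top\Sigma^{-1}\theta_a\le1$ for all $a$. With $T\ge4K$ pairs, one can return a blend satisfying*

$$\mathbb E\Big[\max_{w\in\triangle_K}f(\theta(w))-f(\theta(\widehat w))\Big]\le C\sqrt{\frac{K+W}{T}} .$$

*Proof.* Use the potential of Case A with $v_t=2T-t$ and $z_0=0$. At time $t$, let $p_t=\nabla F_{v_{t-1}}(z_{t-1})\in\triangle_M$. A bandit rule, specified below, chooses $a_t$. We observe a pair $y_t$, give the rule the reward $r_t=\langle p_t,y_t\rangle$, and set $z_t=z_{t-1}+y_t$. The assumption implies $\|\theta_a\|_\infty\le1$, so $r_t$ is conditionally Gaussian with mean in $[-1,1]$ and variance at most $1$. We return the empirical frequencies of $a_1,\dots,a_T$.

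The bandit rule is a clipped version of that of [5]. Put $\eta=T^{-1/2}$, $\nu=\sqrt{K/T}$ and $B=(2\nu)^{-1/2}$, and start from the uniform $w_1$. Draw $a_t$ from $q_t=(1-\nu)w_t+\nu\mathbf 1/K$. Let $\widehat r_{t,a}$ be $\mathbf 1\{a_t=a\}/q_{t,a}$ times the reward clipped to $[-B,B]$. Define $\widetilde w_{t+1,a}^{-1/2}=w_{t,a}^{-1/2}-\eta\widehat r_{t,a}$. Let $w_{t+1}$ be the projection of $\widetilde w_{t+1}$ onto $\triangle_K$ in the Bregman divergence $D_\Psi$ of $\Psi(w)=-2\sum_a\sqrt{w_a}$.

Since $q_{t,a}\ge\sqrt{2\nu w_{t,a}/K}$, the numbers $x_a=\eta\widehat r_{t,a}\sqrt{w_{t,a}}$ satisfy $|x_a|\le1/2$. The update is therefore well defined, and

$$D_\Psi(w_t,\widetilde w_{t+1})=\sum_a\frac{\sqrt{w_{t,a}}\,x_a^2}{1-x_a}\le2\eta^2\sum_aw_{t,a}^{3/2}\,\widehat r_{t,a}^{\,2}.$$

The right side has expectation at most $8\eta^2\sqrt K$. The mirror descent inequality [10, Theorem 28.4] gives, for every $w\in\triangle_K$,

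$$\sum_t\langle w-w_t,\widehat r_t\rangle\le\eta^{-1}\Big(2\sqrt K+\sum_tD_\Psi(w_t,\widetilde w_{t+1})\Big).$$

Clipping changes each conditional mean by at most $\mathbb E|r_t|^3/B^2\le C\nu$. Replacing $w_t$ by $q_t$ costs at most $2\nu$ per step. Hence

$$\mathbb E\sum_t\langle p_t,\theta_{a_t}\rangle\ge\mathbb E\sum_t\langle p_t,\theta(w)\rangle-C\sqrt{KT}\ge Tf(\theta(w))-C\sqrt{KT}. \tag{4}$$

Gaussian integration by parts gives, for every $z$ and $v\ge T$,

$$|\theta_a^\top\nabla^2F_v(z)\theta_a|=v^{-1/2}\big|\mathbb E\big[\langle\nabla f(z+\sqrt vG),\theta_a\rangle\,\theta_a^\top\Sigma^{-1}G\big]\big|\le T^{-1/2}.$$

By (P3) and Taylor's theorem, the expected increase of the potential at time $t$, given the past and $a_t$, is at least $\langle p_t,\theta_{a_t}\rangle-1/(2\sqrt T)$. The potential starts at $-\sqrt{2TW}$ and never exceeds $f(z_t)$. With (4), this gives

$$\mathbb Ef(z_T)\ge Tf(\theta(w))-C\sqrt{KT}-\sqrt{2TW}.$$

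Finally, $z_T-T\theta(\widehat w)\sim\mathcal N(0,T\Sigma)$, so $T\,\mathbb Ef(\theta(\widehat w))\ge\mathbb Ef(z_T)-\sqrt{TW}$. Divide by $T$ and maximize over $w$. □

When $\Sigma_a\succeq\rho I$ and $T$ is large, this rate is optimal up to a factor depending on $\rho$. To see this, apply Markov's inequality to the last two constructions in Proposition 2.1 with $k=1$. They satisfy the bound on the effects once $16\varepsilon^2M\le\rho$. In this regime, competing with every blend takes fewer users, in order of magnitude, than selecting a single near-best treatment.
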